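# APPROXIMATE SEPARABILITY IMPLIES APPROXIMATE GENERALIZED ADDITIVITY FOR MANY SMALL INDEPENDENT INPUTS

Claude

*Autonomous unpublished manuscript*

The theorems of Leontief, Debreu, and Gorman derive the generalized additive model from the separability of groups of inputs. They require exact separability, and they fail for discrete inputs. We prove a stability theorem that allows discrete or continuous inputs, needs no smoothness, and has constants independent of the dimension. Let $m$ be a $[0,1]$-valued function of independent inputs whose main effects are small, in the sense that their third absolute moments sum to at most $\varepsilon^{17}$. Form a group by including each input with probability $1/K$, where $K$ is at least a constant times $\log^5(1/\varepsilon)$. Suppose that $m$ is on average within $\varepsilon$, in $L^1$, of a function that is weakly separable in this group. Then $m$ is within a constant times $K\varepsilon$ of a nondecreasing function of the sum of its main effects, which are obtained by marginal integration. The order $K\varepsilon$ is sharp. Inputs with large effects may be present if they are left out of the groups and the sum. Under the same independence and smallness conditions we obtain an estimator of $m$ and, for designed experiments, a test of strong separability whose sample size does not depend on the number of inputs.

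## 1. INTRODUCTION

Nonparametric analysis of a regression function $m(x)=E(Y\mid X=x)$ with many inputs requires structure. The structure most often taken from economic theory is separability. A group $A\subset\{1,\dots,d\}$ is weakly separable from its complement $\underline A$ if

$$m(x)=\psi\{g(x_A),x_{\underline A}\},\tag{1}$$

where $\psi$ is nondecreasing in the scalar index $g$. In words, the ranking of two bundles of the inputs in $A$ is never reversed by a change in the other inputs. Strong separability, or generalized additivity, means that

$$m(x)=G\Big\{\sum_{\alpha=1}^d g_\alpha(x_\alpha)\Big\}\tag{2}$$

with a nondecreasing link $G$. Clearly (2) implies (1) for every group. The converse is a principal economic justification of additive models. It was established by Leontief (1947) for smooth functions and by Debreu (1960) and Gorman (1968) for continuous functions on connected domains, in each case for the strict version of (1) and at least three essential inputs.

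Sperlich, Tjøstheim, and Yang (2002) set out to confront the separability hypothesis with data. They estimate main effects and pairwise interactions by marginal integration and test the interactions one at a time. Inference of this kind continues to be developed (e.g., Cho and Liu, 2026). It concerns additivity on a scale fixed in advance, such as log output, whereas (1) holds on every increasing scale if it holds on one. Horowitz (2001) and Horowitz and Mammen (2007) leave the scale unknown, but take (2) as given.

Data can show at most that (1) holds approximately. Thus the empirical content of the classical theorems depends on a further question: does approximate weak separability imply approximate additivity on some scale, and with what loss? An affirmative answer is of limited use if the loss grows with $d$, because additive models are wanted precisely when $d$ is large.

There are reasons for doubt. Kraft, Pratt, and Seidenberg (1959) found a function of five binary inputs that satisfies (1) exactly for every group and is not of the form (2). On finite domains, additivity is characterized by an infinite list of cancellation conditions (Scott, 1964). Moreover, the classical proofs build the scale from long chains of compensating changes, along which errors accumulate.

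The main objective of this paper is to answer the question when the inputs are independent and individually small. Our result is that, up to a logarithmic factor and a term that vanishes with the size of the main effects, *the $L^1$ distance from model (2) is no larger than the distance from model (1) for a randomly chosen group*. The constants are absolute. The inputs may be discrete, continuous, or vector valued, and $m$ need only be bounded and measurable. The additive index is explicit: it is the sum of the marginal integration components of $m$ (Newey, 1994; Tjøstheim and Auestad, 1994; Linton and Nielsen, 1995), computed on the observed scale without knowledge of the link.

To our knowledge, no dimension-free stability theorem for (1) has been available. The closest earlier results are of four kinds. Exact representation theorems on infinitely divisible state spaces go back to Savage (1954); see also Wakker and Zank (1999). Approximate aggregation is studied by Fisher (1969) and Mak (1988), for a fixed number of inputs. For additivity on a *known* scale, dimension-free stability is given by the theorem of Kalton and Roberts (1983) and by direct sum tests (Dinur and Golubev, 2019). Finally, on Gaussian space and the Boolean cube, half-spaces are robustly characterized by their first-order coefficients or their noise stability (Matulef, O'Donnell, Rubinfeld, and Servedio, 2010; Mossel and Neeman, 2015; Eldan, 2015). The first of these three papers also gives a dimension-free test for half-spaces. Their hypotheses are extremal properties, whereas ours is the separability axiom itself.

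Two ingredients of our approach are familiar in other settings. Pinkse (2001) uses marginal integration to recover the index in an exactly separable model. That a linear fit can recover the direction of a single index despite an unknown link is shown by Li and Duan (1989). In our problem the existence of the index has to be proved.

Section 2 relates separability to marginal integration. Section 3 contains the main theorem, its consequences, and lower bounds. Estimation is treated in Section 4 and testing in Section 5. All proofs are in the Appendix.

## 2. SEPARABILITY AND MARGINAL INTEGRATION

The following assumption is maintained throughout.

(A1) The inputs $X_1,\dots,X_d$ are independent and take values in standard Borel spaces. The function $m$ is measurable with values in $[0,1]$.

Norms refer to the distribution of $X$. Let $D_A$ be the $L^1$ distance from $m$ to the functions of the form (1), and let $D(m)$ be its distance to the functions of the form (2). All functions are measurable, and $\psi$ and $G$ take values in $[0,1]$. We have

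$$\max_A D_A\le D(m).\tag{3}$$

Marginal integration gives

$$c=Em(X),\qquad F_A(x_A)=Em(x_A,X_{\underline A}),\qquad f_\alpha=F_{\{\alpha\}}-c .$$

We call $f_\alpha$ the main effect of input $\alpha$. With $X'$ an independent copy of $X$, define

$$\delta_A=E|m(X_A,X_{\underline A})-m(X'_A,X_{\underline A})|-E|F_A(X_A)-F_A(X'_A)|.\tag{4}$$

This is the total effect of the group less its marginal effect. It is nonnegative, and it measures how much of the effect cancels when the other inputs are integrated out.

**LEMMA 1.** *For every group $A$, $\ \delta_A/4\le D_A\le\delta_A^{1/2}$.*

The next lemma shows that $F_A$, or any approximation to it, can serve as the index in (1). No regularity of $\psi$ is needed.

**LEMMA 2.** *Let $W$ be an integrable random variable such that $(X_A,W)$ is independent of $X_{\underline A}$. Then*

$$\inf_\psi\|m-\psi(W,X_{\underline A})\|_1\le 2D_A+\|F_A-W\|_1,$$

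*where the infimum is over functions that are nondecreasing in the first argument.*

When every input has little influence on $m$, each pair is close to separable for trivial reasons. We therefore use groups that contain a fixed fraction of the inputs. Averages over random groups are denoted by $\mathbb E$.

## 3. THE STABILITY THEOREM

### 3.1. The Main Result

Fix a set $H$ of exceptional inputs. The principal case is $H=\emptyset$. Put

$$L=\sum_{\alpha\notin H}f_\alpha(X_\alpha),\qquad \tau=\sum_{\alpha\notin H}E|f_\alpha(X_\alpha)|^3 .$$

For an integer $K\ge2$, let the group $A$ contain each $\alpha\notin H$ independently with probability $1/K$, and write

$$\bar D_K=\mathbb E D_A,\qquad \bar\delta_K=\mathbb E\delta_A .$$

For $0<\varepsilon\le1/2$ we use two conditions.

(A2) $\bar D_K\le\varepsilon$ for an integer $K\ge\max\{2,\,C_0\log^5(1/\varepsilon)\}$.

(A3) $\tau\le\varepsilon^{17}$.

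**THEOREM 1.** *There are absolute constants $C_0$ and $C_1$ with the following property. Under (A1)–(A3), there is a function $G$, nondecreasing in its first argument, such that*

$$E\Big|m(X)-G\Big\{\sum_{\alpha\notin H}f_\alpha(X_\alpha),\,X_H\Big\}\Big|\le C_1K\varepsilon.\tag{5}$$

*The bound remains valid, with the same $G$, if the sum $L$ is replaced by any random variable $L'$ with $\|L'-L\|_2\le2\varepsilon^3$.*

*Remark 1.* Condition (A3) is a Lyapunov condition, and it takes over the role that divisibility of the inputs plays in the classical theorems. Because $\sum_\alpha Ef_\alpha^2\le\operatorname{Var}m\le1/4$, we have $\tau\le\frac14\max_{\alpha\notin H}\|f_\alpha\|_\infty$. The condition concerns main effects only. It places no restriction on the size or order of the interactions. We have not optimized the exponents 5 and 17, and the theorem is not intended to give useful numbers for a handful of inputs.

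*Remark 2.* If the inputs are dependent, with a density between $1/M$ and $M$ relative to a product measure, the theorem can be applied under that product measure. All $L^1$ distances then change by a factor of at most $M$.

The proof sets two inequalities against each other. Consider the part of the effect of a random group that is not explained by the sum of its main effects. Separability implies that marginal integration preserves the size of this part. On the other hand, for an arbitrary function, marginal integration shrinks it by a factor of order $K^{-1/2}\log^{5/2}(1/\varepsilon)$, up to small remainders. Both statements can hold only if the unexplained part is of order $\varepsilon$.

### 3.2. Consequences

Taking the smallest admissible $K$ gives a converse to (3).

**COROLLARY 1.** *Assume (A1) and (A3) with $H=\emptyset$. If $D_A\le\varepsilon$ for every group, then for an absolute constant $C$ and some nondecreasing $G$,*

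$$D(m)\le\|m-G(L)\|_1\le C\varepsilon\log^5(1/\varepsilon).$$

The corollary has content even under exact separability. Counterexamples of the Kraft–Pratt–Seidenberg type become additive, at a polynomial rate, as $\tau\to0$. For instance, a Boolean function on the cube is called completely monotonic if every group is separable, and such a function need not be a threshold function (Muroga, 1971). By Corollary 1, it agrees with the threshold function $\mathbb 1\{G(L)>1/2\}$ outside a set of probability $O\{\tau^{1/17}\log^5(1/\tau)\}$.

For discrete inputs, smallness need not be assumed. The obstruction to additivity is then confined to a bounded number of inputs.

**COROLLARY 2.** *Assume (A1), and let every value of every input have probability at least $\pi_0>0$. If $D_A\le\varepsilon\le1/2$ for every group, then there are a set $H$ of at most $\pi_0^{-1}\varepsilon^{-34}$ inputs and a function $G$, nondecreasing in its first argument, such that*

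$$\|m-G(L,X_H)\|_1\le C\varepsilon\log^5(1/\varepsilon).$$

At the price of a power, the hypothesis can instead be placed on $\bar D_2$, the plain average of $D_A$ over all $2^d$ groups.

**THEOREM 2.** *Assume (A1) and let $H=\emptyset$. Then $\bar D_K\le3\bar D_2^{1/18}$ for every $K\ge2$. Consequently, under (A3), the conclusion of Corollary 1 holds whenever $\bar D_2\le(\varepsilon/3)^{18}$.*

### 3.3. Lower Bounds

**PROPOSITION 1.** *There is an absolute constant $c_0>0$ such that the following hold, with $H=\emptyset$ and uniform binary inputs.*

(a) *For all $K\ge2$ and $0<\varepsilon\le1/K$, some $m$ has $\tau=0$, $\bar D_K\le\varepsilon$, and $D(m)\ge K\varepsilon/8$.*

(b) *For all sufficiently small $\varepsilon$, some $m$ satisfies the hypotheses of Corollary 1 and has $\|m-G(L)\|_1\ge c_0\varepsilon\log^{1/2}(1/\varepsilon)$ for every nondecreasing $G$.*

(c) *There are functions with arbitrarily small $\tau>0$ such that $D_A=0$ for every group and $D(m)\ge c_0\tau^{1/3}$.*

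By (a), the right-hand side of (5) is optimal up to the constant, even if any additive index is allowed. By (b), the logarithmic factor in Corollary 1 cannot be removed entirely for the index $L$. By (c), a polynomial smallness condition such as (A3) is necessary.

## 4. MARGINAL INTEGRATION ESTIMATION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations with $E(Y\mid X)=m(X)$ and $\operatorname{Var}(Y\mid X)\le1$. Let $\hat L=\sum_\alpha\hat f_\alpha$ be an estimator of $L$ computed from a separate sample. Round $\hat L$ down to a multiple of $\varepsilon^3$. Define $\hat m(x)$ as the average of those $Y_i$ whose rounded index equals that of $x$, and as zero if there are none.

**THEOREM 3.** *Assume (A1)–(A3) with $H=\emptyset$. If $E\{\hat L(X)-L\}^2\le\varepsilon^6$ and $n\ge\varepsilon^{-5}$, then $E\|\hat m-m\|_1\le CK\varepsilon$ for an absolute constant $C$.*

Only univariate regressions are involved, although no additive structure has been assumed. Suppose, for example, that each input has a known distribution on at most $q$ points. Estimating the orthonormal coefficients of each $f_\alpha$ by sample means from $n'$ observations gives $E\{\hat L(X)-L\}^2\le2dq/n'$. A sample size linear in $d$ is therefore sufficient.

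## 5. TESTING FOR STRONG SEPARABILITY

We test the null hypothesis that $m$ has the form (2), with unknown link and unknown components. Take $H=\emptyset$, $0<\varepsilon\le1/2$, and an integer $K\ge\max\{2,C_0\log^5(1/\varepsilon)\}$. The alternative is

$$D(m)>C_1K\varepsilon,\qquad\tau\le\varepsilon^{17}.\tag{6}$$

It contains interactions of every order.

We assume that the investigator chooses the design points, as in a conjoint study or a computer experiment. An observation at $x$ equals $m(x)$ plus an error. Given the design, the errors are independent with mean zero and variance at most one. They may be heteroskedastic.

Fix $0<\eta<1/2$ and put $r=\lceil400\eta^{-2}\varepsilon^{-4}\rceil$ and $B=\lceil4\eta^{-1}\varepsilon^{-2}\rceil$. The procedure has three steps.

(1) Draw a group $A$ as in Section 3.1. Draw two independent bundles $X_A,X'_A$ and independent copies $Z_1,\dots,Z_r$ of $X_{\underline A}$.

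(2) For each $l$, take $r$ observations at each of $(X_A,Z_l)$ and $(X'_A,Z_l)$. Let $\hat\Delta_l$ be the difference of the two means, and compute

$$T=\frac1r\sum_{l=1}^r|\hat\Delta_l|-\Big|\frac1r\sum_{l=1}^r\hat\Delta_l\Big| .$$

(3) Repeat the first two steps independently $B$ times, and let $\bar T$ be the average of the values of $T$.

**Test Rule.** Reject strong separability if $\bar T\ge\varepsilon^2/4$.

Write $\Delta(z)=m(X_A,z)-m(X'_A,z)$.

**THEOREM 4.** *Assume (A1).*

(a) *The test has size at most $\eta$, and its power against (6) is at least $1-2\eta$. It uses $O(\eta^{-5}\varepsilon^{-10})$ observations, whatever the value of $d$.*

(b) *The probability of a reversal, $\Delta(Z_1)\Delta(Z_2)<0$, is zero under (2) and exceeds $\varepsilon^4/2$ under (6).*

Part (b) applies when only rankings are observed. It says that, among functions of small independent inputs, a substantial failure of additivity always shows up in comparisons of four bundles. Longer cancellation conditions are not needed to detect it. This task should be distinguished from deciding whether given market data can be rationalized exactly by a separable utility, which is computationally hard (Echenique, 2014).

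## APPENDIX

**Proof of Lemma 1.** For a function of the form (1), $\Delta(z)$ does not change sign with $z$, so $\delta_A=0$. Each of the two terms in (4) is 2-Lipschitz in $m$ for the $L^1$ norm. Hence $\delta_A\le4D_A$.

For the other inequality, let $V$ be an independent uniform variable. Let $U$ be the value of $P(F_A<y)+VP(F_A=y)$ at $y=F_A(X_A)$. Then $U$ is uniform on $[0,1]$. Put $\mu(t,z)=P\{m(X_A,z)>t\}$ and

$$m^*(U,z)=\int_0^1\mathbb 1\{U>1-\mu(t,z)\}\,dt .$$

The events $\{m(X_A,z)>t\}$ and $\{U>1-\mu(t,z)\}$ have equal probability. Their two set differences therefore have a common probability $q(t,z)$. If $(X_A,U)$ falls in the first difference and an independent copy $(X_A',U')$ falls in the second, then $U<U'$ and $m(X_A,z)>t\ge m(X'_A,z)$. Thus, with $Z=X_{\underline A}$,

$$E\int_0^1q^2(t,Z)\,dt\le E[\Delta_+(Z)\mathbb 1\{U<U'\}]=\delta_A/4 .$$

For the equality, note that $U<U'$ implies $E_Z\Delta\le0$, so that $E_Z\Delta_+=(E_Z|\Delta|-|E_Z\Delta|)/2$, and then use symmetry between the two copies.

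It follows that $\|m-m^*\|_1\le2E\int_0^1 q\,dt\le\delta_A^{1/2}$. Averaging $m^*$ over $V$ does not increase this distance and gives a function of the form (1) with $g=F_A$. ■

**Proof of Lemma 2.** Let $m^\circ=\psi^\circ\{g(x_A),z\}$ be of the form (1), and put $\mu(t)=E\psi^\circ(t,Z)$. By monotonicity,

$$E|\psi^\circ(t,Z)-\psi^\circ(t',Z)|=|\mu(t)-\mu(t')| .$$

Given $\gamma>0$, choose $t_1<\dots<t_s$ such that the values $y_l=\mu(t_l)$ are distinct and form a $\gamma$-net of the range of $\mu$. Set $\psi(y_l,z)=\psi^\circ(t_l,z)$, interpolate linearly in $y$, and extend as a constant outside $[y_1,y_s]$.

Then $\psi$ is nondecreasing in $y$, and $E|\psi(y,Z)-\psi(y',Z)|\le|y-y'|$. Hence, for all $t$ and $y$,

$$E|\psi^\circ(t,Z)-\psi(y,Z)|\le|\mu(t)-y|+2\gamma .$$

Because $\|\mu\{g(X_A)\}-F_A\|_1\le\|m-m^\circ\|_1$, we obtain

$$\|m-\psi(W,Z)\|_1\le2\|m-m^\circ\|_1+\|F_A-W\|_1+2\gamma .$$

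Take the infimum over $m^\circ$ and $\gamma$. ■

**Proof of Theorem 1.** Write $\lambda=\log(1/\varepsilon)$. The letter $C$ denotes absolute constants that do not depend on $C_0$. The theorem is trivial if $K\varepsilon>1$, so we assume $K\le1/\varepsilon$. By taking $C_0$ large we may then suppose that $\varepsilon$ and $\lambda^{5/2}K^{-1/2}$ are smaller than any prescribed absolute constant.

We need five lemmas. The first uses the entropy inequality of Chung, Graham, Frankl, and Shearer (1986).

**LEMMA A1.** *Let $w$ be a function of finitely many independent variables $V_i$, with $|w|\le1$. Let $B$ be a random set containing each index with probability at most $p$. Then*

$$\mathbb E\|E(w\mid V_B)-Ew\|_1\le(2p\lambda)^{1/2}(\|w\|_1+2\varepsilon).$$

Proof. First let $w\ge0$ have mean $\mu>0$. Let $Q$ be the product law, and let $dP=(w/\mu)\,dQ$. The relative entropy satisfies $\mathrm{KL}(P\|Q)\le\log(1/\mu)$. By the chain rule and convexity,

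$$\mathrm{KL}(P_B\|Q_B)\le\sum_{i\in B}E_P\,\mathrm{KL}(P_{V_i\mid V_1,\dots,V_{i-1}}\|Q_i).$$

The same sum over all $i$ equals $\mathrm{KL}(P\|Q)$, so $\mathbb E\,\mathrm{KL}(P_B\|Q_B)\le p\log(1/\mu)$. The inequalities of Pinsker and Jensen give

$$\mathbb E\|E(w\mid V_B)-\mu\|_1\le\mu\{2p\log(1/\mu)\}^{1/2}\le(2p\lambda)^{1/2}(\mu+\varepsilon).$$

The last step uses that $x\log^{1/2}(1/x)$ increases on $(0,\varepsilon]$. Apply this bound to the positive and negative parts of $w$. ∎

For a function of independent variables, let $T_\rho$ multiply the Hoeffding (ANOVA) component of order $j$ by $\rho^j$. For $0\le\rho\le1$ this operator resamples each variable with probability $1-\rho$ and takes the expectation, so it is an $L^1$ contraction. The polynomial method in the next proof is of the kind used by Eskenazis and Ivanisvili (2020).

**LEMMA A2.** *If $\|U\|_2\le1$ and the components of $U$ of orders zero and one vanish, then*

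$$\|U\|_1\le C\lambda^2(\|U-2T_{1/2}U\|_1+\varepsilon^2).$$

Proof. Put $h=U-2T_{1/2}U$ and $y=\|h\|_1+\varepsilon^2$. In passing from $U$ to $h$, the component of order $j\ge2$ is multiplied by $1-2^{1-j}$. Therefore $\|h\|_2\le1$ and

$$U=\sum_{r\ge0}2^rT_{2^{-r}}h .$$

For a test function $|\chi|\le1$, write $P(\rho)=E(\chi T_\rho h)=\sum_{j\ge2}c_j\rho^j$. Here $|c_j|\le1$, and $|P|\le\|h\|_1$ on $[0,1]$.

Let $P_\ell$ be the truncation of $P$ at degree $\ell=\lceil2\log_2(1/\varepsilon)\rceil$. On $[0,1/2]$ we have $|P-P_\ell|\le4\rho^2\varepsilon^2$, and hence $|P_\ell|\le y$. Markov's inequality for polynomials, applied twice on this interval, gives $|P_\ell''|\le16\ell^4y$. Because $P_\ell(0)=P_\ell'(0)=0$, it follows that $|P(\rho)|\le12\ell^4\rho^2y$ there.

Taking the supremum over $\chi$ and summing gives

$$\|U\|_1\le y\sum_{r\ge0}2^r\min(1,12\ell^44^{-r})\le C\ell^2y.\qquad∎$$

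**LEMMA A3.** *Let $\zeta$ be a standard Gaussian vector, and let $w(\zeta)$ be square integrable with mean zero. Let $\Pi$ be a random orthogonal projection with $\mathbb E\Pi=p\,\mathrm{Id}$. Then $\mathbb E\|E(w\mid\Pi\zeta)\|_2^2\le p\|w\|_2^2$.*

Proof. Let $w_j$, $j\ge1$, be the symmetric tensors in the Hermite expansion of $w$, normalized so that $\sum_j\|w_j\|^2=\|w\|_2^2$. Conditioning on $\Pi\zeta$ replaces $w_j$ by $\Pi^{\otimes j}w_j$. We have

$$\|\Pi^{\otimes j}w_j\|^2\le\langle w_j,(\Pi\otimes\mathrm{Id}^{\otimes(j-1)})w_j\rangle,$$

and the right-hand side has average $p\|w_j\|^2$. ∎

The next lemma is the rotation argument of Kindler and O'Donnell (2012).

**LEMMA A4.** *Let $(Z,Z')$ be a standard normal pair with correlation $1-1/K$, and let $Z''$ be an independent standard normal variable. For bounded $w$,*

$$E|w(Z)-w(Z'')|\le4K^{1/2}E|w(Z)-w(Z')| .$$

Proof. Let $\cos\vartheta=1-1/K$, so that $\vartheta\ge(2/K)^{1/2}$. On the unit sphere of $\mathbb R^3$, two steps of angle $\vartheta$ can span any angle in $[0,2\vartheta]$. Two orthogonal unit vectors can therefore be joined in at most $\pi/(2\vartheta)+2\le4K^{1/2}$ such steps. Project a standard Gaussian vector on the vectors of this chain and use the triangle inequality. ∎

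The last lemma is the sorting argument of monotonicity testing (see Berman, Raskhodnikova, and Yaroslavtsev, 2014).

**LEMMA A5.** *Let $w$ be a $[0,1]$-valued function of independent standard normal variables $S_1,\dots,S_K$ and one further independent variable. Suppose that $w_j$ is nondecreasing in $S_j$ for each $j$. Then some $[0,1]$-valued $w^*$, nondecreasing in all of $S_1,\dots,S_K$, satisfies $\|w-w^*\|_1\le2\sum_j\|w-w_j\|_1$.*

Proof. Let $\Sigma_j$ be increasing rearrangement in the $j$th variable with respect to the normal law. It is an $L^1$ contraction and fixes $w_j$ almost everywhere, so $\|\Sigma_jw-w\|_1\le2\|w-w_j\|_1$. It preserves pointwise order, and hence preserves monotonicity in the other variables. Take $w^*=\Sigma_K\cdots\Sigma_1w$. The contraction property and induction give $\|w^*-w\|_1\le\sum_j\|\Sigma_jw-w\|_1$. ∎

The proof of the theorem now has six steps.

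*(i) Gaussian coordinates.* Put

$$k=\lceil\varepsilon^{-4}\rceil,\qquad N=Kk\le2\varepsilon^{-5},\qquad\sigma^2=\operatorname{Var}L.$$

Assign the inputs outside $H$ independently and uniformly to cells $B_1,\dots,B_N$. Let $L_i=\sum_{\alpha\in B_i}f_\alpha$ and $\sigma_i^2=\operatorname{Var}L_i$. We bound three averages over this assignment.

First, the union of $k$ uniformly chosen cells has the distribution of the random group in (A2).

Second, a set of $j\ge2$ inputs lies within a single cell with probability $N^{1-j}\le1/N$. The Hoeffding decomposition thus shows that $\sum_i\|F_{B_i}-c-L_i\|_2^2$ has average at most $1/(4N)$.

Third, if $\sigma>0$, then $(\sigma_i-\sigma N^{-1/2})^2\le N\sigma^{-2}(\sigma_i^2-\sigma^2/N)^2$. Hence $\sum_i(\sigma_i-\sigma N^{-1/2})^2$ has average at most

$$N\sigma^{-2}\sum_{\alpha\notin H}(Ef_\alpha^2)^2\le N\max_{\alpha\notin H}Ef_\alpha^2\le N\tau^{2/3}.$$

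If $\sigma=0$, that sum is zero.

By Markov's inequality we can fix the cells so that

$$\mathbb ED_A\le4\varepsilon,\qquad\sum_i\|F_{B_i}-c-L_i\|_2^2\le\frac1N,\qquad\sum_i(\sigma_i-\sigma N^{-1/2})^2\le4N\tau^{2/3},\tag{A.1}$$

where $A$ is now the union of $k$ uniformly chosen cells.

We use the following consequence of the coupling theorem of Sakhanenko (1985); see also Shao (1995). A sum of independent centered variables $W_\alpha$ can be coupled with a centered normal variable of the same variance so that the third absolute moment of their difference is at most $C\sum_\alpha E|W_\alpha|^3$.

Let $V_i$ consist of $X_{B_i}$ and an auxiliary independent uniform variable. There is then a standard normal $\xi_i=\xi_i(V_i)$ with $\|L_i-\sigma_i\xi_i\|_2\le C\tau^{1/3}$. The variables $V_1,\dots,V_N,X_H$ are independent. With $S=N^{-1/2}\sum_i\xi_i$, (A.1) and (A3) give

$$\|L-\sigma S\|_2^2\le CN\tau^{2/3}\le C\varepsilon^6.\tag{A.2}$$

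Define

$$m_0(S,X_H)=E(m\mid S,X_H),\qquad u=m-m_0,\qquad\kappa=E(mS)=E(m_0S).$$

Then $|u|\le1$ and $Eu=0$. By (A.1) and (A.2), the sum $\sum_i\{E(m\mid V_i)-c\}$ is within $C\varepsilon^2$ of $\sigma S$ in $L^2$. Its inner product with $S$ is $\kappa$, so

$$|\kappa-\sigma|\le C\varepsilon^2.\tag{A.3}$$

Conditioning a function of $S$ on $\xi_i$ multiplies its $j$th Hermite coefficient by $N^{-j/2}$. Hence $\sum_i\{E(m_0\mid V_i)-c\}$ is within $N^{-1/2}\le\varepsilon^2$ of $\kappa S$ in $L^2$. We conclude that

$$\Big\|\sum_iE(u\mid V_i)\Big\|_2\le C\varepsilon^2.\tag{A.4}$$

*(ii) The use of separability.* Let $A_1,\dots,A_K$ be a uniformly random partition of the cells into blocks of $k$ cells. From here on $\mathbb E$ refers to this partition. We identify a block with the inputs it contains. Put $S_j=k^{-1/2}\sum_{i\in A_j}\xi_i$, so that $S=K^{-1/2}\sum_jS_j$.

Let $M_j$ integrate out $V_{A_j}$. Let $R_j$ be conditional expectation given $S_j$ and all variables outside block $j$. These operators are commuting $L^1$ contractions, with $M_jR_j=M_j$ and $R_jm_0=m_0$. The product $R=R_1\cdots R_K$ is conditional expectation given $(S_1,\dots,S_K,X_H)$.

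Given $(S,X_H)$, the projection of $\xi$ on the hyperplane of vectors with sum zero is standard Gaussian on that hyperplane, and $E(u\mid\xi,X_H)$ has mean zero. Let $\Pi$ project the hyperplane onto its vectors that are constant on blocks. Permutation symmetry gives $\mathbb E\Pi=\{(K-1)/(N-1)\}\mathrm{Id}$, and $(K-1)/(N-1)\le1/k$. Lemma A3 therefore yields

$$\mathbb E\|Ru\|_1\le k^{-1/2}\le\varepsilon^2.\tag{A.5}$$

Write $U_A=E(u\mid V_A)$, and set

$$a=\mathbb E\|U_{A_1}\|_1,\qquad b=\mathbb E\|m-R_1m\|_1=\mathbb E\|u-R_1u\|_1 .$$

With $Z$ an independent standard normal variable and $\rho=(1-1/K)^{1/2}$, define

$$\Gamma(y)=Em_0(y+\rho Z,X_H).$$

Then

$$F_{A_j}=\Gamma(K^{-1/2}S_j)+U_{A_j}.\tag{A.6}$$

Apply Lemma 2 with $W=\Gamma(K^{-1/2}S_1)$. Each approximating function $\psi$ is fixed by $R_1$, so $\|m-R_1m\|_1\le2\|m-\psi\|_1$. By (A.1),

$$b\le16\varepsilon+2a.\tag{A.7}$$

*(iii) The reverse inequality.* Consider the interaction between two blocks,

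$$I=U_{A_1\cup A_2}-U_{A_1}-U_{A_2}=(1-M_1)(1-M_2)M_0u,$$

where $M_0$ integrates out all variables outside the two blocks, including $X_H$. Insert the identity

$$1=(1-R_1)+R_1(1-R_2)+R_1R_2$$

and use $(1-M_j)(1-R_j)=1-R_j$. This gives

$$\|I\|_1\le\|(1-M_2)M_0(1-R_1)u\|_1+\|(1-M_1)M_0(1-R_2)u\|_1+4\|E(u\mid S_1,S_2)\|_1 .$$

The last term has average at most $4\varepsilon^2$, by (A.5).

In the first term, fix $A_1$ and the value of $V_{A_1}$. The function $w=(1-R_1)u=m-R_1m$ is bounded by one and does not depend on the choice of $A_2$. Moreover,

$$(1-M_2)M_0w=E(w\mid V_{A_1},V_{A_2})-E(w\mid V_{A_1}).$$

Each remaining cell belongs to $A_2$ with probability $1/(K-1)$. Apply Lemma A1, and then average over $V_{A_1}$ and $A_1$. The second term is symmetric to the first. Therefore

$$\mathbb E\|I\|_1\le C(\lambda/K)^{1/2}(b+\varepsilon)+4\varepsilon^2.\tag{A.8}$$

Next fix $A=A_1\cup A_2$ and average $I$ over the splits of $A$ into two blocks. The result is $U_A-2\tilde TU_A$, where $\tilde T$ multiplies the Hoeffding component of order $j$ in the cell variables by

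$$\pi_j=\prod_{i=0}^{j-1}\frac{k-i}{2k-i}=2^{-j}\prod_{i=0}^{j-1}\Big(1-\frac{i}{2k-i}\Big)$$

for $j\le k$, and by $\pi_j=0$ for $j>k$. In the first case $|\pi_j-2^{-j}|\le j^22^{-j}/(2k)\le1/k$. In the second case $2^{-j}\le1/k$. Hence

$$\|U_A-2T_{1/2}U_A\|_1\le\mathbb E(\|I\|_1\mid A)+2/k .$$

The function $U_A$ has mean zero. Its first-order component has norm at most $C\varepsilon^2$ by (A.4), and is annihilated by $1-2T_{1/2}$. Apply Lemma A2 to the rest of $U_A$. Using Jensen's inequality and (A.8),

$$a\le\mathbb E\|U_{A_1\cup A_2}\|_1\le C\lambda^{5/2}K^{-1/2}(b+\varepsilon)+C\lambda^2\varepsilon^2\le\frac{b+\varepsilon}4+\varepsilon,\tag{A.9}$$

provided $C_0$ is large enough.

*(iv) Reduction to a single index.* Inequalities (A.7) and (A.9) imply

$$b\le37\varepsilon,\qquad a\le11\varepsilon.\tag{A.10}$$

We have $\|m-Rm\|_1\le\sum_j\|m-R_jm\|_1$ and $Rm-m_0=Ru$. Averaging over partitions gives

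$$\|m-m_0\|_1\le Kb+\varepsilon^2\le38K\varepsilon.\tag{A.11}$$

It remains to make $m_0$ monotone and to replace $S$ by $L/\sigma$.

*(v) The slope of $\Gamma$.* Let $v=E|m_0(S,X_H)-m_0(Z,X_H)|$ and $\bar m(t)=Em_0(t,X_H)-c$. With $\phi$ the standard normal density, we have $|\bar m|\le1$, $\int|\bar m|\phi\le v$, and

$$\Gamma''(y)=\rho^{-3}\int\bar m(t)\,\phi''\{(t-y)/\rho\}\,dt .$$

Put $y_0=2(\lambda/K)^{1/2}$ and let $|y|\le y_0$. For $|t|\le4\lambda^{1/2}$ we have $\phi\{(t-y)/\rho\}\le\phi(t)e^{ty}\le C\phi(t)$. Since $\phi''(z)=(z^2-1)\phi(z)$, this range contributes at most $C\lambda v$. The remaining range contributes at most $C\int_{|z|>3\sqrt\lambda}|\phi''|\le C\varepsilon$. Thus

$$|\Gamma''(y)|\le C\lambda(v+\varepsilon),\qquad|y|\le y_0 .$$

Gaussian integration by parts gives

$$E\Gamma'(K^{-1/2}S_1)=K^{1/2}E(m_0S_1)=\kappa.$$

Also, $|\Gamma'|\le2$ everywhere, and $P(|K^{-1/2}S_1|>y_0)\le2\varepsilon^2$. Together with (A.3), these facts show that

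$$\sup_{|y|\le y_0}|\Gamma'(y)-\sigma|\le\theta v+\varepsilon,\qquad\theta=C\lambda^{3/2}K^{-1/2}.\tag{A.12}$$

The number $\theta$ can be made as small as we wish by the choice of $C_0$.

Let a superscript $\dagger$ indicate that $V_{A_1}$ has been replaced by an independent copy. Conditional Jensen's inequality gives $\|Rm-(Rm)^\dagger\|_1\le\|m-m^\dagger\|_1$. By (4), Lemma 1, and (A.6),

$$\begin{aligned}\|m_0-m_0^\dagger\|_1&\le\|m-m^\dagger\|_1+2\|Ru\|_1\\&\le\|\Gamma(K^{-1/2}S_1)-\Gamma(K^{-1/2}S_1^\dagger)\|_1+2\|U_{A_1}\|_1+4D_{A_1}+2\|Ru\|_1 .\end{aligned}$$

The left-hand side does not depend on the partition. Averaging, and using (A.1), (A.5), (A.10), and (A.12), we find

$$\|m_0-m_0^\dagger\|_1\le2K^{-1/2}(\sigma+\theta v+\varepsilon)+C\varepsilon .$$

The pair $(S,S^\dagger)$ has correlation $1-1/K$. Lemma A4, applied for each value of $X_H$, gives $v\le C(\sigma+\theta v+K^{1/2}\varepsilon)$. For small $\theta$ this implies

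$$v\le C_2(\sigma+K^{1/2}\varepsilon)\tag{A.13}$$

with an absolute constant $C_2$.

*(vi) Construction of the link.* If $\sigma\le K^{1/2}\varepsilon$, take $G(t,x_H)=Em_0(Z,x_H)$, which is constant in $t$. Then (5) follows from (A.11) and (A.13), for any $L'$.

Suppose instead that $\sigma>K^{1/2}\varepsilon$. Then $v\le2C_2\sigma$, so $\theta v+\varepsilon\le\sigma$ for large $C_0$. By (A.12), $\Gamma$ is nondecreasing on $[-y_0,y_0]$.

Let $W_j$ be the value of $\Gamma$ at the point of this interval nearest to $K^{-1/2}S_j$. It is a nondecreasing function of $S_j$, and

$$\|F_{A_j}-W_j\|_1\le\|U_{A_j}\|_1+2\varepsilon^2.$$

By Lemma 2, (A.1), and (A.10), there are functions $m_j=\psi_j(W_j,X_{\underline{A_j}})$, nondecreasing in $S_j$, with $\mathbb E\|m-m_j\|_1\le C\varepsilon$. Fix a partition for which $\sum_j\|m-m_j\|_1\le CK\varepsilon$.

The function $Rm_j$ is still nondecreasing in $S_j$. Lemma A5, with $w=Rm$ and $w_j=Rm_j$, gives a function $w^*(S_1,\dots,S_K,X_H)$ that is nondecreasing in all the $S_j$ and satisfies $\|Rm-w^*\|_1\le CK\varepsilon$.

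The vector with coordinates $\zeta_j=S_j-K^{-1/2}S$ is independent of $(S,X_H)$. Hence

$$G_0(s,x_H)=Ew^*(K^{-1/2}s+\zeta_1,\dots,K^{-1/2}s+\zeta_K,x_H)$$

is a version of $E(w^*\mid S=s,X_H=x_H)$, and it is nondecreasing in $s$. Since $m_0=E(Rm\mid S,X_H)$,

$$\|m_0-G_0(S,X_H)\|_1\le CK\varepsilon.\tag{A.14}$$

Finally put $G(t,x_H)=G_0(t/\sigma,x_H)$, and let $\|L'-L\|_2\le2\varepsilon^3$. Because $\sigma>\varepsilon$, (A.2) gives $\|L'/\sigma-S\|_2\le C\varepsilon^2$. By monotonicity,

$$\begin{aligned}\|G(L',X_H)-G_0(S,X_H)\|_1&\le P(|L'/\sigma-S|>\varepsilon)+E\{G_0(S+\varepsilon,X_H)-G_0(S-\varepsilon,X_H)\}\\&\le C\varepsilon^2+2\varepsilon\phi(0).\end{aligned}$$

Combining this with (A.11) and (A.14) proves the theorem. ■

**Proof of Corollaries 1 and 2.** Take the smallest $K$ allowed in (A2). Corollary 1 is immediate. For Corollary 2, let $H=\{\alpha:\|f_\alpha\|_\infty>\varepsilon^{17}\}$. Condition (A3) holds by Remark 1. Each $\alpha\in H$ has $Ef_\alpha^2\ge\pi_0\varepsilon^{34}$, and these variances sum to at most $1/4$. This bounds the size of $H$. ■

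**Proof of Theorem 2.** We use reverse hypercontractivity (Mossel, Oleszkiewicz, and Sen, 2013). On any finite product of probability spaces, $\|T_\rho w\|_q\ge\|w\|_p$ for positive $w$, provided that $q<p<1$ and $0\le\rho\le(1-p)/(1-q)$.

Take $p=1/4$ and $q=-1/3$, and apply the reverse Hölder inequality. If $Z'$ is obtained from $Z$ by keeping each coordinate with probability $\rho\le1/2$ and resampling it otherwise, we get, for all measurable sets $E_1,E_2$,

$$P(Z\in E_1,Z'\in E_2)\ge\{P(Z\in E_1)P(Z\in E_2)\}^4.\tag{A.15}$$

Draw $A$ with inclusion probability $1/K$. Form $B$ by including each remaining input with probability $\rho=(1/2-1/K)/(1-1/K)\le1/2$. Then $A\cup B$ is a uniformly random group. Let $Z,Z'$ be copies of $X_{\underline A}$ that agree on $B$ and are independent elsewhere.

For a function that is separable in $A\cup B$, the differences $\Delta(Z)$ and $\Delta(Z')$ cannot have opposite signs. Comparing $m$ with such functions at the four points involved gives

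$$\mathbb E\,E\min\{\Delta_+(Z),\Delta_-(Z')\}\le4\bar D_2 .$$

Given $(A,X_A,X'_A)$, put $y=\min(E_Z\Delta_+,E_Z\Delta_-)$. The overall mean of $y$ is $\bar\delta_K/2$. Because $|\Delta|\le1$, each of the events $\{\Delta>y/2\}$ and $\{\Delta<-y/2\}$ has conditional probability at least $y/2$.

By (A.15), the conditional mean of the minimum in the last display is at least $(y/2)^9$. Jensen's inequality gives $(\bar\delta_K/4)^9\le4\bar D_2$. By Lemma 1,

$$\bar D_K\le\bar\delta_K^{1/2}\le2(4\bar D_2)^{1/18}\le3\bar D_2^{1/18}.$$

The second assertion now follows from Theorem 1. ■

**Proof of Proposition 1.** Code the inputs as $\pm1$.

(a) Let $m=(1+tx_1x_2)/2$ with $t=K\varepsilon$. All main effects vanish. We have $D_A=0$ unless $A$ contains exactly one of the first two inputs. This has probability at most $2/K$, and then $D_A\le t/2$. Thus $\bar D_K\le\varepsilon$. By (3) and Lemma 1, $D(m)\ge\delta_{\{1\}}/4=t/8$.

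(b) Let $Z_1,Z_2$ be the normalized sums of two disjoint halves of the inputs. Choose $t$ so that a standard normal variable exceeds $t$ with probability $\varepsilon$, and let $m=\mathbb 1\{Z_1>0\text{ or }Z_2>t\}$.

As $d\to\infty$, the distance from $m$ to $\mathbb 1\{Z_1>0\}$ tends to $\varepsilon/2$, and $\tau\to0$. The hypotheses of Corollary 1 therefore hold for large $d$. By symmetry, $L=a_1Z_1+a_2Z_2$, where $a_1\to\phi(0)(1-\varepsilon)$ and $a_2\to\phi(t)/2$. The limiting angle $\omega$ between $L$ and $Z_1$ satisfies $\tan\omega\ge\phi(t)\ge t\varepsilon$.

A nondecreasing $G$ with values in $[0,1]$ is a mixture of indicators of upper half-lines, the empty set and the whole line included. Hence $\|\mathbb 1\{Z_1>0\}-G(L)\|_1$ is at least the smallest probability that $\mathbb 1\{Z_1>0\}$ disagrees with a threshold function of $L$. By the central limit theorem, uniformly over thresholds, this probability tends to $\omega/\pi$. Thus

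$$\liminf_{d\to\infty}\inf_G\|m-G(L)\|_1\ge\omega/\pi-\varepsilon/2.$$

The assertion follows because $t\sim\{2\log(1/\varepsilon)\}^{1/2}$.

(c) Kraft, Pratt, and Seidenberg (1959) give a strict ordering of the 32 points of $\{-1,1\}^5$ with two properties. Comparisons within a group do not depend on the remaining coordinates, and no additive function represents the ordering.

Let $m=t\cdot\operatorname{rank}(x)/32$ with $0<t\le1$. Every group is separable, and $0<\tau\le5t^3$. A function at $L^1$ distance less than $2^{-11}t$ from $m$ is uniformly within less than $t/64$ of it, and so induces the same strict ordering. It cannot have the form (2). Hence $D(m)\ge2^{-11}t$. ■

**Proof of Theorem 3.** Let $L'$ be the rounded index. Then $\|L'-L\|_2\le2\varepsilon^3$, where the norm includes the first sample. Given that sample,

$$\|m-E(m\mid L')\|_1\le2\|m-G(L')\|_1 .$$

By Theorem 1, the right-hand side has mean at most $2C_1K\varepsilon$.

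Let $p_l$ be the conditional probability that $L'=l\varepsilon^3$. The average of the observations in this bin estimates its population mean with mean absolute error at most $C(np_l)^{-1/2}$, the possibility of an empty bin included. By the Cauchy–Schwarz inequality,

$$\sum_lp_l^{1/2}\le\Big\{\sum_lp_l(1+l^2\varepsilon^6)\Big\}^{1/2}\Big\{\sum_l(1+l^2\varepsilon^6)^{-1}\Big\}^{1/2}.$$

Because $EL'^2\le1$, the mean of this expression is at most $C\varepsilon^{-3/2}$. The sampling error therefore contributes at most $C(n\varepsilon^3)^{-1/2}\le C\varepsilon$. ■

**Proof of Theorem 4.** Under (6), Theorem 1 forces $\bar D_K>\varepsilon$. Lemma 1 and Jensen's inequality then give $\bar\delta_K>\varepsilon^2$.

(a) For one repetition, let $t=E_Z|\Delta(Z)|-|E_Z\Delta(Z)|$. This variable lies in $[0,1]$ and has mean $\bar\delta_K$. Replacing $\hat\Delta_l$ by $\Delta(Z_l)$ changes each term of $T$ by at most $(2/r)^{1/2}$ in mean absolute value. Replacing the averages over $l$ by expectations changes each term by at most $r^{-1/2}$. Hence $E|T-t|\le5r^{-1/2}$.

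With $\bar t$ the average of $t$ over the repetitions, Markov's inequality gives

$$P(|\bar T-\bar t|\ge\varepsilon^2/4)\le20\varepsilon^{-2}r^{-1/2}\le\eta .$$

Under (2), $\bar t=0$, which proves the bound on the size. Under (6), $\operatorname{Var}\bar t\le\bar\delta_K/B$, and Chebyshev's inequality gives

$$P(\bar t\le\varepsilon^2/2)\le4/(B\bar\delta_K)\le\eta.$$

This proves the bound on the power. The number of observations is $2Br^2$.

(b) There are no reversals under (2). In general, let $p_+$ and $p_-$ be the conditional probabilities that $\Delta(Z)$ is positive and negative, given $(A,X_A,X'_A)$. The probability of a reversal is $2\,\mathbb E\,E(p_+p_-)$, and

$$\bar\delta_K=2\,\mathbb E\,E\min(E_Z\Delta_+,E_Z\Delta_-)\le2\{\mathbb E\,E(p_+p_-)\}^{1/2}.$$

The probability of a reversal is therefore at least $\bar\delta_K^2/2$, which exceeds $\varepsilon^4/2$ under (6). ■
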